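# Agnostic Selective Classification by a Single Bet

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Yaniv and Wiener proved that a classifier that may abstain can match the best hypothesis in its class wherever it predicts. For a $(\beta,B)$-Bernstein excess loss class with disagreement coefficient $\theta$, it rejects a mass of at most $B\theta(4\sigma)^\beta$, where $\sigma$ is the usual VC deviation term. Their proof rests on four applications of the Vapnik–Chervonenkis inequality. We prove the same theorem, for the same strategy and with the same constants, without using that inequality. We attach to each hypothesis a product of linear factors, the wealth of a gambler, and bound the expected largest wealth by the identity $(1+a)+(1-a)=2$. One use of Markov's inequality then gives both the risk guarantee and the coverage guarantee. The whole argument, including the counting lemma it needs, takes about a page.

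## 1 Introduction

How much probability theory does it take to know when to abstain? In *selective classification* [1, 2] a learner may decline to label part of the domain. El-Yaniv and Wiener [3] proposed a natural rule for noisy problems: predict only where all hypotheses of nearly minimal training error agree. Their main result [3, Theorem 5.5] says that, with high probability, this rule performs exactly as the best hypothesis does on the accepted region. It also bounds the mass of the rejected region.

Their derivation is short, but it starts from both tails of the Vapnik–Chervonenkis (VC) inequality, and most of the work lies there. The standard proof of that inequality needs a symmetrization lemma for tail probabilities, Hoeffding's inequality and a count of labelings.

In this paper we give a direct proof, based on two observations. First, the two guarantees can only fail for the same reason: some hypothesis looks much better against the best one than it really is. So there is one one-sided event to control. Second, on that event a gambler who keeps betting on this hypothesis becomes very rich. The gambler's wealth is affine in the excess loss on each example, so its averages over a second sample and over exchanges between the samples can be computed exactly. No concentration inequality is needed. We keep the classical count of labelings and include its proof, so that the argument depends on no quoted result from learning theory.

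## 2 Setting and definitions

Let $\mathcal H$ be a class of functions $h:\mathcal X\to\{\pm1\}$ of VC-dimension $d$. The sample $S_m=(Z_1,\dots,Z_m)$ consists of independent draws $Z_i=(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times\{\pm1\}$. We write $R(h)=\Pr\{h(X)\ne Y\}$, and $\hat R(h)$ for the fraction of $S_m$ that $h$ misclassifies. Let $h^*$ minimize $R$ over $\mathcal H$, and let $\hat h$ minimize $\hat R$.

We adopt the usual conventions for VC bounds. The suprema and sets below are assumed measurable, as they are when $\mathcal H$ is a countable class of measurable functions, and $1\le d\le 2m$.¹

A *selective classifier* $(h,g)$ predicts $h(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its *coverage* and *risk* are
$$\Phi(h,g)\triangleq\mathbb E\,g(X),\qquad R(h,g)\triangleq\frac{\mathbb E\left[\mathbb I(h(X)\ne Y)\,g(X)\right]}{\Phi(h,g)},$$
where $0/0$ is read as $0$.

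The *excess loss* of $h$ is the function
$$f_h(x,y)\triangleq\mathbb I(h(x)\ne y)-\mathbb I(h^*(x)\ne y).$$
It takes values in $\{-1,0,1\}$. Its mean is $R(h)-R(h^*)\ge0$, and its square is $\mathbb I(h(x)\ne h^*(x))$. For $0<\beta\le1$ and $B\ge1$, the class $\mathcal F=\{f_h:h\in\mathcal H\}$ is *$(\beta,B)$-Bernstein* [4] if $\mathbb Ef^2\le B(\mathbb Ef)^\beta$ for all $f\in\mathcal F$.

For $G\subseteq\mathcal H$, let $DIS(G)$ be the set of points at which two members of $G$ differ, and let $\Delta G$ be its probability. Let $\mathcal B(h,s)$ be the set of $h'\in\mathcal H$ with $\Pr\{h'(X)\ne h(X)\}\le s$. Hanneke's *disagreement coefficients* [5, 6] of a hypothesis and of the class are
$$\theta_h\triangleq\sup_{s>0}\frac{\Delta\mathcal B(h,s)}{s},\qquad \theta\triangleq\limsup_{k\to\infty}\theta_{h^{(k)}},$$
where $R(h^{(k)})$ decreases to $R(h^*)$. Like [3], we use $\theta$ only through
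$$\Delta\mathcal B(h^*,s)\le\theta s\qquad(s>0).\tag{1}$$
This is immediate for the constant sequence $h^{(k)}=h^*$, and for a Bernstein class it holds for every choice of the sequence.²

## 3 Weakly optimal and pointwise-competitive classifiers

A learned classifier $(h,g)$ is *weakly optimal* [3] if $R(h,g)\le R(h^*,g)$ with high probability over the sample. It is *pointwise-competitive* [7] if, with high probability, $h(x)=h^*(x)$ at every $x$ with $g(x)=1$. The second property gives $R(h,g)=R(h^*,g)$, since the two risks are then integrals of the same function. It is the property that the proof in [3] establishes, and we establish it too.

## 4 The learning strategy

Put
$$\sigma(m,\delta,d)\triangleq2\sqrt{2\,\frac{d\ln\frac{2me}{d}+\ln\frac2\delta}{m}},\qquad N\triangleq\left(\frac{2me}{d}\right)^d,\qquad r\triangleq2\sigma(m,\delta/4,d).$$
In this notation,
$$mr^2=32\ln(8N/\delta).\tag{2}$$
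We analyze the strategy of [3] without any change.

---

**Strategy 1** (El-Yaniv and Wiener [3])

**Input:** $S_m,m,\delta,d$. **Output:** a selective classifier $(\hat h,g)$.

1. Choose any minimizer $\hat h$ of $\hat R$ over $\mathcal H$.
2. Form $G=\{h\in\mathcal H:\hat R(h)\le\hat R(\hat h)+r\}$.
3. Let $g=0$ on $DIS(G)$ and $g=1$ elsewhere.

---

## 5 Analysis

We first count labelings. The lemma and its induction are classical.

**Lemma 5.1** ([8, 9, 10])**.** *The class $\mathcal H$ labels any $2m$ points in at most $N$ ways.*

*Proof.* Fix $0<t\le1$. We show by induction on $n$ that if $A\subseteq\{\pm1\}^n$ shatters no set of more than $k$ coordinates, then $|A|\le(1+t)^nt^{-k}$. If $n=0$ or $k=0$, then $|A|\le1$ and the claim holds.

Otherwise, let $A_1$ and $A_2$ consist of the vectors in $\{\pm1\}^{n-1}$ that have at least one extension in $A$ and two extensions in $A$, respectively. A set shattered by $A_1$ is shattered by $A$. A set shattered by $A_2$ is shattered by $A$ even after coordinate $n$ is added to it. Hence
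$$|A|=|A_1|+|A_2|\le(1+t)^{n-1}\left(t^{-k}+t^{-(k-1)}\right)=(1+t)^nt^{-k}.$$
Now take $n=2m$, $k=d$ and $t=d/(2m)$, and use $(1+t)^n\le e^d$. $\square$

For $0\le\lambda\le1/2$, define the *wealth* of $f\in\mathcal F$ by
$$W(f)\triangleq\prod_{i=1}^m\bigl(1+\lambda(\mathbb Ef-f(Z_i))\bigr).$$
This is the final capital of a gambler who starts with one unit and bets, at each example, that $f$ will fall below its mean [11, 12]. The next lemma bounds the wealth of the luckiest gambler as if there were only $N$ of them.

**Lemma 5.2.** $\ \mathbb E\sup_{f\in\mathcal F}W(f)\le N$.

*Proof.* Let $Z_1',\dots,Z_m'$ be an independent copy of $S_m$. For $\varepsilon\in\{\pm1\}^m$ put
$$M_\varepsilon\triangleq\max_{f\in\mathcal F}\prod_{i=1}^m\bigl(1+\lambda\varepsilon_i(f(Z_i')-f(Z_i))\bigr),$$
and let $M=M_{(1,\dots,1)}$. When all signs are $+1$, integrating the product for a fixed $f$ over the independent $Z_i'$ gives exactly $W(f)$. Hence $\mathbb E\sup_fW(f)\le\mathbb EM$. Changing the sign of $\varepsilon_i$ amounts to exchanging $Z_i$ and $Z_i'$, so $\mathbb EM_\varepsilon=\mathbb EM$ for every $\varepsilon$.

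Now fix both samples. The vector $a=(f_h(Z_i')-f_h(Z_i))_{i\le m}$ is determined by the labels that $h$ gives to the $2m$ points. By Lemma 5.1 it ranges over a set $A$ of size at most $N$. Since $|\lambda a_i|\le1$, all the products are nonnegative, so their maximum is at most their sum. Therefore
$$\sum_\varepsilon M_\varepsilon\le\sum_{a\in A}\sum_\varepsilon\prod_{i=1}^m(1+\lambda\varepsilon_ia_i)=\sum_{a\in A}\prod_{i=1}^m\bigl((1+\lambda a_i)+(1-\lambda a_i)\bigr)\le2^mN.$$
Taking expectations gives $\mathbb EM\le N$. $\square$

**Theorem 5.3** ([3, Theorem 5.5])**.** *Let $\mathcal F$ be $(\beta,B)$-Bernstein with respect to $P$, let $\theta$ be the disagreement coefficient of $\mathcal H$, and let $0<\delta<1$. With probability at least $1-\delta$, the output of Strategy 1 satisfies*
$$\Phi(\hat h,g)\ge1-B\theta\bigl(4\sigma(m,\delta/4,d)\bigr)^\beta\qquad\text{and}\qquad R(\hat h,g)=R(h^*,g).$$

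*Proof.* Consider the event
$$R(h)-R(h^*)\le\hat R(h)-\hat R(h^*)+r\quad\text{for all }h\in\mathcal H.\tag{3}$$

*The event is likely.* It is certain if $r\ge2$, so suppose $r<2$ and take $\lambda=r/8$. If $h$ violates (3), the numbers $u_i=\lambda(\mathbb Ef_h-f_h(Z_i))$ satisfy $\sum_iu_i>m\lambda r$ and $|u_i|\le2\lambda<1/2$. For $|u|\le1/2$, the power series of the logarithm gives $\ln(1+u)\ge u-u^2$. Thus, by (2),
$$\ln W(f_h)\ge m(\lambda r-4\lambda^2)=mr^2/16\ge\ln(N/\delta).$$
By Lemma 5.2 and Markov's inequality, $\sup_fW(f)\ge N/\delta$ has probability at most $\delta$. So (3) holds with probability at least $1-\delta$, and we assume it from now on.

*Risk.* The left side of (3) is nonnegative, so taking $h=\hat h$ gives $\hat R(h^*)\le\hat R(\hat h)+r$. Hence $h^*$ and $\hat h$ both lie in $G$, and they agree wherever $g=1$.

*Coverage.* If $h\in G$, then $\hat R(h)\le\hat R(\hat h)+r\le\hat R(h^*)+r$, so (3) gives $\mathbb Ef_h\le2r$. It follows that
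$$\Pr\{h(X)\ne h^*(X)\}=\mathbb Ef_h^2\le B(2r)^\beta.$$
Thus $G\subseteq\mathcal B(h^*,B(2r)^\beta)$, and (1) yields $1-\Phi(\hat h,g)=\Delta G\le B\theta(2r)^\beta$. Finally, $2r=4\sigma(m,\delta/4,d)$. $\square$

The proof has room to spare. By (2), a violation of (3) forces a wealth of at least $(8N/\delta)^2$, so Strategy 1 fails with probability at most $\delta^2/(64N)$. Alternatively, one can keep the confidence $1-\delta$ and reduce $r$ to $4\sqrt{\ln(N/\delta)/m}$, both in the strategy and in the bound $B\theta(2r)^\beta$.

## 6 A comparison of the proofs

The analysis in [3] quotes the VC inequality from [13]. The table compares the two routes when both are traced back to first principles.

| Step | Proof in [3], with [13] | Section 5 |
|---|---|---|
| Passing to a second sample | tail symmetrization, using Chebyshev's inequality and a condition on the sample size | exact integration of a product |
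| Handling one labeling | Hoeffding's inequality | $(1+a)+(1-a)=2$ |
| Counting labelings | Sauer–Shelah lemma | the same |
| Deviations controlled | upper and lower | one direction |
| Allocating $\delta$ | four uses of the VC inequality, three union bounds | one use of Markov's inequality |

The VC inequality also has a shorter proof through exponential moments; see Portier [14] for a recent and sharp form of this method. It shares the outline of Lemma 5.2. It passes to the second sample by Jensen's inequality and treats each labeling by the sub-Gaussian bound for sums of random signs. With linear factors both steps become identities, and the only price is the estimate $\ln(1+u)\ge u-u^2$. Substituting the exponential proof into [3] would also leave the last two rows of the table unchanged.

## 7 Related work

The reject option goes back to Chow [1]. El-Yaniv and Wiener analyzed abstention on the disagreement set first in the noise-free case [2] and then in the agnostic case [3, 7]. The strategy and the theorem above are theirs. So is the plan of showing that $G$ contains $h^*$ and lies in a small ball around it, which the last two paragraphs of our proof follow. Our contribution is the way these two inclusions are obtained.

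Gelbhart and El-Yaniv [15] studied a variant with a data-dependent radius and bounded its rejection rate without a Bernstein condition. They too work on a single event, which consists of two relative deviation inequalities quoted from earlier work. Their bound contains a term proportional to $R(h^*)$ and concerns a different strategy, so it does not give Theorem 5.3. Controlling differences of errors, as in (3), is standard in the study of excess risk [16] and in active learning [17].

The second sample and the exchange argument are due to Vapnik and Chervonenkis [10]. Catoni [18] developed exponential-moment versions for partially exchangeable samples. Portier [14] improved the constants in relative deviation bounds by a symmetrization based on convexity. For the special case of sets that contain no sample point, he uses a weight whose average over exchanges is exactly one, as ours is for every labeling.

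Wealth products were used to estimate means by Waudby-Smith and Ramdas [11], among others. Jang et al. [12] derived PAC-Bayes bounds from them, with a prior that is fixed before the sample is seen. They also use the inequality $\ln(1+u)\ge u-u^2$, which is familiar from online learning [19]. Lemma 5.2 joins these products to the exchange argument in order to handle a supremum over a VC class. Both ingredients are known, but we have not seen them combined in this form.

## 8 Conclusion

The risk and coverage guarantees for agnostic selective classification follow from one one-sided event. That event is controlled by a count of labelings, an identity for products and Markov's inequality, with no loss in the constants. The proof also separates the roles of the assumptions. The VC-dimension enters only through $N$, while the Bernstein condition and the disagreement coefficient are needed only to turn small excess risk into small rejected mass.

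## Footnotes

¹ The range $d\le2m$ is the one in which the Sauer–Shelah bound $(2me/d)^d$ applies, and it is implicit in the VC inequality quoted in [3]. Some such restriction is necessary. Take all labelings of eight equally likely points, noise-free labels, $m=1$ and $\delta=8(e/4)^8\approx0.36$. Then $\sigma(m,\delta/4,d)=0$, so the bound would promise full coverage, whereas the coverage is $1/8$. If $d=0$, the class has one member and nothing is rejected.

² Put $\rho_k=\Pr\{h^{(k)}(X)\ne h^*(X)\}$. The Bernstein condition gives $\rho_k\le B(R(h^{(k)})-R(h^*))^\beta\to0$. Since $\mathcal B(h^*,s)\subseteq\mathcal B(h^{(k)},s+\rho_k)$, we have $\Delta\mathcal B(h^*,s)\le\theta_{h^{(k)}}\cdot(s+\rho_k)$. Taking the upper limit gives (1).
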